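\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{example}[lemma]{Example}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\hspace*{1.5em}}
\newenvironment{prot}{\tt\begin{tabbing}}{\end{tabbing}}

\begin{document}
\title{Exponential Trade-Offs for Randomized Wait-Free Consensus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove exponential trade-offs for randomized wait-free consensus among $n$ processes against an adaptive adversary. Suppose that, from every reachable configuration, a process running alone changes the shared memory at most $K$ times in expectation. Then consensus takes at least $\frac14 e^{(n-c-1)/(2K+4)}-1$ expected steps in total, with any number of deterministic readable objects of consensus number at most $c<n$. For read/write registers and every $K\ge 53$ we give an algorithm that takes $O(n^4)\,2^{O(n/K)}$ expected steps. If the memory consists of one $M$-valued single-writer register per process, then consensus takes $2^{\Omega(n/M^2)}$ expected steps, and $\Theta(\log n)$ bits per register are necessary and sufficient for polynomial expected time. In contrast, one-shot test-and-set takes $O(n^2)$ expected steps with one 4-valued single-writer register per process.
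\end{abstract}

\section{Introduction}

In a consensus protocol each of $n$ processes proposes a bit, and all of them must settle on one of the proposed bits. Every other synchronization problem given by a sequential specification can be solved with consensus \cite{He91}. No deterministic wait-free protocol for it can be built from read/write registers \cite{FLP,LAA}, but randomized protocols exist.

For two processes randomization is remarkably cheap. Tromp and Vit\'anyi \cite{TV} implement two-process test-and-set, from which two-process consensus follows, with two 4-valued single-writer registers and at most 11 expected accesses per operation. So the registers have constant size, a process left alone writes only a constant number of times, and the protocol is fast under every schedule. Here we ask whether this economy can be kept as $n$ grows. For consensus it cannot: each of the first two properties by itself forces the expected running time to be exponential in $n$. We determine how far each must be relaxed.

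{\bf Interprocess Communication:}
The processes are asynchronous, communicate through atomic shared objects, and may crash. Our algorithms use one single-writer multi-reader register per process. Our lower bound allows much more: any number of deterministic readable objects of any size, subject only to a bound $c$ on their consensus number. Multi-writer registers have $c=1$. Test-and-set, swap and fetch-and-add, together with read, have $c=2$ \cite{He91}. Local memory is never restricted.

{\bf Randomization:}
Processes may flip local coins. The schedule is chosen by an adaptive adversary, which learns the outcome of a flip before the process can act on it. Our algorithms never err, and only their running time is random. The lower bound also covers protocols that sometimes fail to agree.

{\bf Complexity Measures:}
Time is the expected total number $T$ of accesses to shared memory, for the worst inputs and adversary. We weigh it against two measures of a {\em solo run}, in which one process runs alone from an arbitrary reachable configuration. The first, $K$, bounds the expected number of accesses that change the memory. The second, $M$, bounds the number of different memory states that the run passes through. If the memory consists of one $b$-bit single-writer register per process, then we can take $M=2^b$.

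{\bf Related Work:}
What does it cost to escape the impossibility of consensus by flipping coins? Abrahamson's protocol \cite{Ab88} takes exponential time. Aspnes and Herlihy \cite{AH90} obtained polynomial time from a shared coin made of many votes. Votes of increasing weight \cite{AW96,AAC08} eventually brought the work per process down to $O(n)$ \cite{AC09}. With multi-writer registers the optimal total is $\Theta(n^2)$, by Attiya and Censor \cite{AC08}. Their lower bound, like the earlier ones of Aspnes \cite{As98} and Bar-Joseph and Ben-Or \cite{BB98}, joins a probabilistic form of the valency argument of \cite{FLP} to an attack on collective coin flipping. We take this plan from them. Their adversaries use up processes by crashing them, and the resulting bounds are polynomial. Biasing a coin by halting a player at a jump of a martingale goes back to Cleve and Impagliazzo \cite{CI93}; see also \cite{KMM19}. Exponential lower bounds are known in message passing, for protocols of a restricted form or adversaries that can erase local memory \cite{Le11,LL13}. We know of no earlier superpolynomial lower bound for randomized consensus in shared memory with crash failures.

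Consensus needs $n$ registers, whatever their size \cite{Zh16,EGZ18}. Polynomial-time protocols with bounded memory appear in \cite{ADS89,As93}. All implementations of them from single-writer registers that we know spend $\Omega(n)$ bits per process, for instance on handshakes \cite{AADGMS}. Delporte et al.\ \cite{DFFRT} show that bounding the size of single-writer registers restricts what more than two processes can compute deterministically and wait-free.

Solo runs from reachable configurations are the usual cost measure for obstruction-free protocols. Alistarh and Ellen \cite{AE26} recently made this cost constant for test-and-set. Against an {\em oblivious} adversary, inserting random idle periods turns an obstruction-free protocol with short solo runs into a polynomial-time randomized one \cite{GHHW}. Our lower bound shows that against the adaptive adversary no transformation of consensus protocols can achieve polynomial time and keep the number of solo writes constant.

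{\bf Present Results:}
For deterministic readable objects of consensus number at most $c<n$, every randomized wait-free consensus protocol satisfies, against the adaptive adversary,
\[
T\ \ge\ \frac14\exp\Big(\frac{n-c-1}{2K+4}\Big)-1
\qquad\text{and}\qquad
T\ \ge\ \frac14\Big(\cos\frac{\pi}{2M+1}\Big)^{-(n-c-1)}-1
\]
(Theorem~\ref{theo.lower}). Thus the consensus hierarchy persists under randomization as a hierarchy of cost. Compare-and-swap gives $K=1$ and $T=O(n)$, whereas for $c\le n/2$ polynomial time requires $K=\Omega(n/\log n)$.

For registers the first bound is tight, up to the constant in the exponent and a polynomial factor, for all $K\ge53$ (Theorem~\ref{theo.few}). By the second, polynomial time with one single-writer register per process requires registers of $(\frac12-o(1))\log n$ bits. We give a protocol with $T=O(n^4)$ whose registers have $O(\log n)$ bits (Theorem~\ref{theo.small}). Finally, the four register values of \cite{TV} suffice for one-shot $n$-process test-and-set with $T=O(n^2)$ (Theorem~\ref{theo.tas}). On that same memory, a consensus protocol would need $T=\Omega(1.064^n)$.

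\section{Preliminaries}

There are $n\ge2$ processes $P_1,\ldots,P_n$, which need not run the same program. Logarithms are binary.

\subsection{Shared Objects, Atomicity}

The memory is a countable collection of objects with fixed initial states. Objects are {\em deterministic}: an operation and the current state determine the response and the new state. An object is {\em readable} if some operation returns its state without changing it. An {\em access} applies one operation to one object. It is an {\em update} if it changes the state of the memory.

A local state of a process either is final and carries a decision, 0 or 1, or enables exactly one access. The initial local state is determined by the process and its input. In a {\em step}, an undecided process performs its enabled access atomically. It then draws its next local state from a distribution with countable support, which depends on its old state and the response. (A process that wants to begin with a coin flip can first make a dummy read.)

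A {\em configuration} consists of the memory state and all local states. We write $Cp$ for the random configuration that results from a step of process $p$ in configuration $C$. A configuration is {\em reachable} if a finite sequence of steps, each with an outcome of positive probability, leads to it from an initial configuration. A {\em collect} reads the registers of the other processes one at a time.

\subsection{Adversary}

Let $Q$ be a set of processes. An {\em adversary for $Q$} inspects the whole execution so far, including local states, and either names an undecided process of $Q$ to take the next step or stops the execution. If $Q$ is not mentioned, it is the set of all processes. A crashed process is one that is never named again.

\subsection{Complexity}

The {\em time} $T$ of a protocol is the supremum, over inputs and adversaries, of the expected total number of steps. The protocol is {\em wait-free} if $T$ is finite. The {\em solo run} of $p$ from $C$ schedules only $p$, until it decides. A protocol is {\em solo-terminating} if every solo run from a reachable configuration ends with probability 1. Every wait-free protocol is solo-terminating.

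\begin{definition}
A number $K$ is a {\em solo update bound} if every solo run from a reachable configuration makes at most $K$ updates in expectation. An integer $M$ is a {\em solo state bound} if no outcome of such a run contains more than $M$ different memory states, the first one included.
\end{definition}

If the memory consists of single-writer registers, and those of each process jointly take at most $M$ values, then $M$ is a solo state bound.

\section{Consensus Implementation}

\begin{definition}
Let every process have an input in $\{0,1\}$. A protocol is {\em valid} if no process decides $1-v$ when all inputs are $v$. It is a {\em consensus protocol} if it is valid and wait-free, and no two processes ever decide differently.
\end{definition}

\begin{definition}
The {\em consensus number} of an object is the largest number of processes that have a deterministic consensus protocol using registers and copies of the object. The copies may be initialized to any states, and any process may apply any operation.
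\end{definition}

We use the consensus number only through the following fact, which is part of Ruppert's characterization \cite{Ru00}. We include the short proof.

\begin{lemma}\label{lem.teams}
Let all objects be readable and have consensus number at most $c$. Let $m$ be a memory state, and let $c+1$ processes with one access each be divided into two nonempty teams. Then there are two sequences of these processes, each without repetitions, that begin in different teams and whose accesses lead from $m$ to the same memory state.
\end{lemma}

\begin{proof}
If two processes of opposite teams access different objects, then their accesses commute and we are done. Otherwise all accesses go to one object. Suppose that the lemma fails. Then after any nonempty sequence of these accesses, without repetitions, the state of that object reveals which team came first.

We solve consensus for $k=1,\ldots,c+1$ processes by induction. For $k\ge2$, give the processes $k$ of the accesses, with both teams represented. Each team agrees on a value by induction, and each member writes that value to a register of its team. The member then applies its access to a fresh copy of the object, initialized as in $m$, reads the copy, and decides the value of the team that came first. The case $k=c+1$ is a contradiction.
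\end{proof}

\section{Proof of the Lower Bound}

The proof has two parts. First we show that in every reachable configuration the adversary can force one of the two decisions, except with exponentially small probability. The quantity to follow is the product of its two failure probabilities, and each process at its disposal lowers this product by a fixed factor. Then we show that the adversary can keep {\em both} failure probabilities small for exponentially many steps. The attacks of the first part crash processes, but the second part uses them only to evaluate configurations. They are never carried out, so the adversary never runs short of processes.

Throughout this section we fix a solo-terminating protocol.

\begin{definition}
For $v\in\{0,1\}$, let $u^Q_v(C)$ be the infimum, over adversaries for $Q$ started in $C$, of the probability that no process of $Q$ ever holds the decision $1-v$. We omit $Q$ when it is the set of all processes.
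\end{definition}

\begin{lemma}\label{lem.basic}
\begin{enumerate}
\item[(a)] $u^Q_v(C)$ depends only on the memory state and the local states of $Q$.
\item[(b)] If $Q'\subseteq Q$, then $u^Q_v(C)\le u^{Q'}_v(C)$.
\item[(c)] If $p\in Q$ is undecided, then $u^Q_v(C)\le \E\,u^Q_v(Cp)$. If $Q$ has undecided members, then equality holds for at least one of them.
\item[(d)] $u^Q_v(C)=0$ if a member of $Q$ has decided $1-v$, and $u^Q_v(C)=1$ if all members have decided $v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items (a), (b) and (d) follow from the definition. For (c), the infimum over adversaries that begin with $p$ is $\E\,u^Q_v(Cp)$. Stopping at once is never better than taking a step, and there are finitely many processes.
\end{proof}

In the next two lemmas $p\in Q$ and $Q'=Q\setminus\{p\}$, and $\delta>0$ is such that
\begin{equation}\label{eq.hyp}
u_0^{Q'}(D)\,u_1^{Q'}(D)\le\delta\quad\text{for every reachable $D$.}
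\end{equation}
By (c), both $u^Q_0$ and $u^Q_1$ are bounded submartingales along a solo run of $p$. By (a), along such a run $u^{Q'}_0$ and $u^{Q'}_1$ are functions of the memory state alone.

\begin{lemma}\label{lem.K}
If $K$ is a solo update bound, then $u_0^Q(C)\,u_1^Q(C)\le\frac{K+1}{K+2}\,\delta$ for every reachable $C$.
\end{lemma}

\begin{proof}
Run $p$ solo from $C_0=C$. Let $C_1,C_2,\ldots$ be the later configurations in which $p$ is about to make an update or has decided. Let $C_\ell$ be the one in which it has decided. Then $\E\,\ell\le K+1$. Put
\[
X_t=u^Q_0(C_t)/\sqrt\delta,\qquad Y_t=u^Q_1(C_t)/\sqrt\delta,\qquad Z_t=X_tY_t .
\]
By (d), $Z_\ell=0$. Write $\E_t$ for expectation given the run up to $C_t$, where $t<\ell$. Optional stopping gives $X_t\le\E_tX_{t+1}$ and $Y_t\le\E_tY_{t+1}$.

Between $C_t$ and $C_{t+1}$ only the first step can be an update. So $C_t$ already determines the memory state of $C_{t+1}$, and with it the numbers
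\[
x=u_0^{Q'}(C_{t+1})/\sqrt\delta,\qquad y=u_1^{Q'}(C_{t+1})/\sqrt\delta .
\]
By \eqref{eq.hyp}, $xy\le1$. By (b), $X_{t+1}\le x$ and $Y_{t+1}\le y$, and taking expectations gives $X_t\le x$ and $Y_t\le y$. Hence $Z_t\le1$ and
\[
(1-X_{t+1}Y_t)(1-X_tY_{t+1})\ge0 .
\]
Expanding this product and applying $\E_t$, we obtain
\begin{equation}\label{eq.Z}
Z_t\,\E_tZ_{t+1}\ge2Z_t-1 .
\end{equation}

Let $g_t=1-Z_t\in[0,1]$. Fix $\eta>0$ and let $\phi(g)=1/(g+\eta)$. We claim that
\begin{equation}\label{eq.phi}
\E_t\,\phi(g_{t+1})\ge\phi(g_t)-1 .
\end{equation}
If $g_t=1$, the right side is negative. Otherwise \eqref{eq.Z} says that $\E_tg_{t+1}\le h$, where $h=g_t/(1-g_t)$. Since $\phi$ is convex and decreasing, $\E_t\phi(g_{t+1})\ge\phi(h)$. Since $h-g_t=g_th$,
\[
\phi(g_t)-\phi(h)=\frac{g_th}{(g_t+\eta)(h+\eta)}\le1 ,
\]
which proves \eqref{eq.phi}. As $\phi$ is bounded on $[0,1]$, summing \eqref{eq.phi} over $t<\ell$ gives $\phi(g_0)\le\phi(1)+\E\,\ell\le K+2$. Letting $\eta\to0$, we find $g_0\ge1/(K+2)$.
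\end{proof}

\begin{lemma}\label{lem.M}
If $M$ is a solo state bound and $\theta=\pi/(2M+1)$, then $u_0^Q(C)\,u_1^Q(C)\le\delta\cos^2\theta$ for every reachable $C$.
\end{lemma}

\begin{proof}
Run $p$ solo from $C$, whose memory state is $m_0$. For each memory state $m$ that can occur, use \eqref{eq.hyp} to choose positive numbers $x(m)\ge u_0^{Q'}(m)$ and $y(m)\ge u_1^{Q'}(m)$ with $x(m)y(m)=\delta$. Put $r(m)=x(m)/x(m_0)$, so that $y(m)/y(m_0)=1/r(m)$. Along the run,
\[
\Psi(D)=\frac{u_0^Q(D)}{x(m_0)}+\frac{u_1^Q(D)}{y(m_0)}
\]
is a bounded submartingale. Let $D$ have memory state $m$. If the access that $p$ has enabled in $D$ leads to $m'$, then (b) and (c) bound $u_v^Q(D)$ by both $u_v^{Q'}(m)$ and $u_v^{Q'}(m')$. Therefore
\[
\Psi(D)\le r(m)+1/r(m')\quad\text{and}\quad\Psi(D)\le r(m')+1/r(m).
\]
If $p$ has decided 0 in $D$, then $\Psi(D)\le r(m)$. If it has decided 1, then $\Psi(D)\le1/r(m)$.

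We claim that every completed run contains a $D$ with $\Psi(D)\le2\cos\theta$. Suppose that some run does not. By the symmetry between $r$ and $1/r$ we may assume that $p$ decides 0 in it. Let $1=r_0<r_1<\cdots<r_j$ be the successive record values of $r$ in this run, so that $j\le M-1$. The step that sets the record $r_{i+1}$ starts from a value at most $r_i$, and the final value is at most $r_j$. Hence
\[
r_i+1/r_{i+1}>2\cos\theta\quad(0\le i<j),\qquad r_j>2\cos\theta .
\]
Let $d_i=\cos((i-\frac12)\theta)$. Then $d_0=d_1$, the numbers $d_0,\ldots,d_M$ are positive, $d_{M+1}=0$, and $d_i+d_{i+2}=2d_{i+1}\cos\theta$. We have $r_0=d_0/d_1$. If $i<j$ and $r_i\le d_i/d_{i+1}$, then
\[
1/r_{i+1}>2\cos\theta-d_i/d_{i+1}=d_{i+2}/d_{i+1}>0 .
\]
By induction, $r_j\le d_j/d_{j+1}=2\cos\theta-d_{j+2}/d_{j+1}\le2\cos\theta$. This contradiction proves the claim.

Stopping at the first such $D$ gives $\Psi(C)\le2\cos\theta$. By the inequality of the arithmetic and geometric means, $u_0^Q(C)u_1^Q(C)/\delta\le(\Psi(C)/2)^2\le\cos^2\theta$.
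\end{proof}

From now on $\gamma$ denotes either $(K+1)/(K+2)$, for a solo update bound $K$, or $\cos^2(\pi/(2M+1))$, for a solo state bound $M$.

\begin{theorem}\label{theo.coin}
For a solo-terminating protocol on arbitrary deterministic objects, $u_0^Q(C)\,u_1^Q(C)\le\gamma^{|Q|}$ for every set $Q$ and every reachable $C$.
\end{theorem}

\begin{proof}
For empty $Q$ both factors are 1. Add the processes one at a time, using Lemma~\ref{lem.K} or Lemma~\ref{lem.M}.
\end{proof}

\begin{example}
A weak shared coin with parameter $\rho$ is a protocol without inputs in which, for each $v$ and every adversary, no process returns $1-v$ with probability at least $\rho$. The theorem gives $\rho\le\gamma^{n/2}$. If every process just returns a private fair bit, then $M=1$, $\gamma=\frac14$ and $\rho=2^{-n}$, so the bound is attained.
\end{example}

For the second part, let the protocol be valid, and let all objects be readable with consensus number at most $c$, where $1\le c<n$. Put
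\[
\epsilon=\gamma^{(n-c-1)/2},\qquad\Phi(C)=u_0(C)+u_1(C).
\]
We may assume that $\epsilon<1$, since otherwise the statements below are trivial.

\begin{lemma}\label{lem.init}
Some initial configuration $I$ has $\Phi(I)\le2\epsilon$.
\end{lemma}

\begin{proof}
In $I_j$ let $P_1,\ldots,P_j$ have input 1 and the others input 0. Validity gives $u_0(I_0)=u_1(I_n)=1$, so $u_0(I_n)\le\epsilon$ by Theorem~\ref{theo.coin}. Take the least $j$ with $u_0(I_j)\le\epsilon$. Then $j\ge1$ and $u_0(I_{j-1})>\epsilon$. Let $Q$ consist of all processes except $P_j$. By (a) and (b),
\[
u_0(I_{j-1})\,u_1(I_j)\le u_0^Q(I_j)\,u_1^Q(I_j)\le\gamma^{n-1}\le\epsilon^2 .
\]
Hence $u_1(I_j)\le\epsilon$ too.
\end{proof}

\begin{lemma}\label{lem.step}
If $C$ is reachable and has an undecided process, then $\E\,\Phi(Cp)\le\Phi(C)+2\epsilon$ for some undecided $p$.
\end{lemma}

\begin{proof}
Suppose not. Say that $p$ {\em leans to $v$} if some outcome $C'$ of its step, of positive probability, has $u_v(C')>\epsilon$. Every undecided process leans to some value, for otherwise $\E\,\Phi(Cp)\le2\epsilon$. A process that gives equality in (c) for $u_v$ leans to $1-v$, for otherwise $\E\,\Phi(Cp)\le u_v(C)+\epsilon$. So for each value there is a process leaning to it. By (d), no process has decided in $C$.

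We can therefore pick $c+1$ processes and divide them into nonempty teams 0 and 1, such that the members of team $v$ lean to $v$. Let $Q$ consist of the other $n-c-1$ processes. Apply Lemma~\ref{lem.teams} to the enabled accesses. It gives sequences $\sigma_0$ and $\sigma_1$, where $\sigma_v$ begins in team $v$, that lead to the same memory state. No process occurs twice in a sequence, so this memory state does not depend on the coin flips. Let $D$ be any outcome of executing $\sigma_0$ from $C$. Every outcome of either sequence agrees with $D$ on the memory and on the local states of $Q$.

Let $C_v$ be an outcome of the first step of $\sigma_v$ with $u_v(C_v)>\epsilon$. Applying (c) along the rest of $\sigma_v$, and then (b) and (a), we get $u_v(C_v)\le u_v^Q(D)$. Thus $u_0^Q(D)u_1^Q(D)>\epsilon^2=\gamma^{|Q|}$, contrary to Theorem~\ref{theo.coin}.
\end{proof}

\begin{theorem}\label{theo.lower}
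Consider a valid solo-terminating protocol for $n$ processes on deterministic readable objects of consensus number at most $c<n$. There are inputs and an adaptive adversary, which stops only when all processes have decided, such that for every $t\ge0$,
\[
\Pr[\text{all processes decide the same value within $t$ steps}]\le2(t+1)\,\gamma^{(n-c-1)/2}.
\]
In particular, a consensus protocol on such objects with solo update bound $K$, respectively solo state bound $M$, has
\[
T\ge\frac14\exp\Big(\frac{n-c-1}{2K+4}\Big)-1,
\qquad\text{respectively}\qquad
T\ge\frac14\Big(\cos\frac{\pi}{2M+1}\Big)^{-(n-c-1)}-1 .
\]
\end{theorem}

\begin{proof}
Start in the configuration of Lemma~\ref{lem.init}, and always schedule a process given by Lemma~\ref{lem.step}. After $t$ steps, or at the end of the execution if that comes earlier, $\E\,\Phi\le2(t+1)\epsilon$. By (d), $\Phi=1$ when all processes have decided the same value. Markov's inequality gives the first statement. For a consensus protocol it follows that
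\[
T\ge\sum_{t\ge0}\max\{0,\,1-2(t+1)\epsilon\}\ge\frac1{4\epsilon}-1 .
\]
Substitute the two values of $\gamma$, and use $(K+1)/(K+2)\le e^{-1/(K+2)}$.
\end{proof}

Since $\cos\theta\le e^{-\theta^2/2}$ for $0\le\theta<\pi/2$, for registers the second bound is exponential in $n/M^2$. Polynomial time with registers thus requires both $K=\Omega(n/\log n)$ and $M=\Omega(\sqrt{n/\log n})$.

\section{Consensus with Few Solo Writes}

\subsection{Algorithm}

Let $k\ge2$ be a power of two. We define weights $w_1\le\cdots\le w_L\le\frac12$ as follows. For $d=k,k/2,\ldots,4$ in turn, take $8d$ weights equal to $1/d$. Then take $8k$ weights equal to $\frac12$. The squares in the block for $d$ add up to $8/d$, which is four times the next weight. Hence
\begin{equation}\label{eq.weights}
L\le24k,\qquad w_t\le\frac1k+\frac14\sum_{s<t}w_s^2,\qquad\sum_{t\le L}w_t^2\ge2k .
\end{equation}

Process $P_i$ owns a register $R_i$ of unbounded size. An entry of $R_i$ holds a round $r$ and a preference $v$. It may also hold a proposal $a$, and then also a number $t$ of votes and their sum $s$. A missing sum counts as 0. Initially every register holds round 0.

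\begin{prot}
consensus($v$): \\
\ind $r:=1$ \\
round: \\
\ind write $R_i:=(r,v)$; look \\
\ind if all round $r$ entries have preference $v$ then $a:=v$ else $a:=\bot$ \\
\ind write $R_i:=(r,v,a)$; look \\
\ind if all proposals in round $r$ entries equal $v$ then return $v$ \\
\ind if some round $r$ entry has a proposal $b\ne\bot$ then $v:=b$ \\
\ind else \\
\ind\ind $s:=0$ \\
\ind\ind for $t:=1$ to $L$ do \\
\ind\ind\ind if the round $r$ sums total at least 0 then $\sigma:=1$ else $\sigma:=-1$ \\
\ind\ind\ind $\xi:=\sigma$ with probability $(1+w_t)/2$, otherwise $\xi:=-\sigma$ \\
\ind\ind\ind $s:=s+\xi w_t$; write $R_i:=(r,v,a,t,s)$; look \\
\ind\ind if $s>0$ then $v:=1$ else $v:=0$ \\
\ind $r:=r+1$; goto round \\
\\
look: \\
\ind collect repeatedly until two consecutive collects are equal \\
\ind if some entry has a round above $r$ then \\
\ind\ind copy $(r,v)$ from an entry with the highest round; goto round
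\end{prot}

All tests refer to the {\em view} obtained in the latest look, which includes the process's own entry. No register ever repeats a value. A view is therefore the true content of the memory at the moment between its last two collects, as in \cite{AADGMS}.

The rounds follow \cite{AH90} and the adopt-commit pattern of \cite{Ga98}, and votes of growing weight come from \cite{AW96,AAC08}. But a process now casts too few votes to outweigh those that the adversary can hold back. Instead, each vote is biased toward the visible total, and a process uses only the sign of its own sum. Once luck has carried the total out of the adversary's reach, all further votes have the same bias, and all processes tend to reach the same sign. That amount of luck has probability $2^{-O(1+n/k)}$.

\subsection{Proof of Correctness}

A process {\em completes} round $r$ if it executes $r:=r+1$ in it. Let $f_r$ be the preference in the first write of round $r$.

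\begin{lemma}\label{lem.rounds}
Every proposal of round $r$ is $f_r$ or $\bot$. If all processes that complete round $r$ do so with preference $f$, then round $r+2$ is never entered, and only $f$ is returned in round $r+1$. The protocol is valid, and no two processes return different values.
\end{lemma}

\begin{proof}
A view in round $r$ that causes no jump contains the latest round $r$ entry of every process that has written in round $r$. In particular it shows the preference $f_r$. This proves the first statement.

A preference of round $r+1$ either comes from completing round $r$ or is copied from an earlier entry of round $r+1$. Under the hypothesis of the second statement, all preferences and proposals of round $r+1$ are therefore $f$. Only $f$ is returned in that round, and nobody completes it. So nobody is the first to enter round $r+2$. The same argument for round 1 gives validity.

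Let $r$ be the least round in which some process $p$ returns. Every value returned in round $r$ is a proposal, and so equals $f_r$. Let $q$ complete round $r$. If $p$ wrote its proposal before $q$ did, then $q$ sees the proposal of $p$. Otherwise $p$ saw the proposal of $q$, which is therefore $f_r$. In both cases $q$ completes the round with preference $f_r$, and the second statement applies.
\end{proof}

\begin{lemma}\label{lem.vote}
Let $H=n/k+2$. Fix an adversary and an execution up to the first write of round $r$. With probability at least $e^{-62H}$, every process that casts all $L$ votes of round $r$ ends with $s>0$ if $f_r=1$, and with $s<0$ if $f_r=0$.
\end{lemma}

\begin{proof}
We treat $f_r=1$. The other case is the same with all signs reversed. No vote of round $r$ has been drawn yet. Number these votes in the order in which they are drawn. Vote $\nu$ has a weight $\omega_\nu$ and a sign $\xi_\nu$, and we call it {\em misled} if it is drawn with $\sigma=-1$. Its weight, and whether it is misled, are fixed before the draw. Put
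\[
G_\nu=\sum_{\mu\le\nu}\xi_\mu\omega_\mu,\qquad W_\nu=\sum_{\mu\le\nu}\omega_\mu^2,\qquad U=\sum_{\nu\text{ misled}}\omega_\nu^2 .
\]

Let $\Pr^+$ be the distribution of executions under the same adversary when every vote of round $r$ is drawn as if $\sigma=1$. There are at most $nL$ such votes, and the density of the true distribution with respect to $\Pr^+$ is
\[
\Lambda=\prod_{\nu\text{ misled}}\frac{1-\xi_\nu\omega_\nu}{1+\xi_\nu\omega_\nu}.
\]
Under $\Pr^+$ a vote $\xi\omega$ with $\omega\le\frac12$ has mean $\omega^2$. Hoeffding's lemma and a direct computation give
\begin{equation}\label{eq.moments}
\E^+e^{-\xi\omega}\le e^{-\omega^2/2},\qquad
\E^+\frac{1+\xi\omega}{1-\xi\omega}=1+\frac{4\omega^2}{1-\omega^2}\le e^{6\omega^2}.
\end{equation}
Consider three events.
\begin{itemize}
\item $A_1$: every process that casts $L$ votes has a positive sum. Under $\Pr^+$ all $nL$ signs can be drawn independently in advance. By \eqref{eq.weights}, \eqref{eq.moments} and Markov's inequality, a given full sum is at most 0 with probability at most $e^{-k}$. So $\Pr^+[A_1]\ge(1-e^{-k})^n\ge e^{-n/k}$.
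\item $A_2$: $G_\nu>W_\nu/2-H$ for all $\nu$. By \eqref{eq.moments}, $\exp(W_\nu/2-G_\nu)$ is a nonnegative supermartingale under $\Pr^+$. By the maximal inequality, $A_2$ fails with probability at most $e^{-H}$.
\item $A_3$: $\Lambda\ge e^{-H-6U}$. By \eqref{eq.moments}, $\E^+[\Lambda^{-1}e^{-6U}]\le1$. So $A_3$ fails with probability at most $e^{-H}$.
\end{itemize}
Together, $\Pr^+[A_1\cap A_2\cap A_3]\ge(e^2-2)e^{-H}\ge e^{-H}$.

Next we show that $A_2$ implies $U\le10H$. Consider a moment at which $\nu$ votes have been drawn. Each process has at most one vote that is drawn but unwritten. By \eqref{eq.weights} these weigh at most $n/k+W_\nu/4$ together. So the written votes total more than $W_\nu/4-2H$. A vote is drawn only after a view that caused no jump, and such a view shows the exact total of the votes written by its moment. Hence a view taken when $W_\nu\ge8H$ does not lead to a misled vote.

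If $W_\nu$ never reaches $8H$, we are done. Otherwise consider the moment at which it first does, and let $W\le8H+\frac14$ be its value then. A misled vote drawn later rests on a view from before that moment. So there is at most one such vote per process, and all earlier votes of that process are counted in $W$. By \eqref{eq.weights} these late votes weigh at most $n/k+W/4$ together, and their squares add up to at most half of that. Thus $U\le W+\frac12(H+W/4)\le10H$.

On $A_1\cap A_2\cap A_3$ we now have $\Lambda\ge e^{-61H}$. The true probability of $A_1$ is therefore at least $e^{-62H}$.
\end{proof}

\begin{theorem}\label{theo.few}
For all $n\ge2$ and $K\ge53$ there is a consensus protocol, with one unbounded single-writer register per process, in which every solo run from a reachable configuration makes at most $K$ writes, and $T=O(n^4)\,2^{O(n/K)}$ against the adaptive adversary.
\end{theorem}

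\begin{proof}
Let $k$ be the largest power of two with $24k+5\le K$ and $k\le n$. After the first write of a solo run, every view shows the current memory. The next look leaves the process in the highest round present, where it writes at most $L+2$ times. If it has not returned by then, it is alone in the following round, writes twice, and returns. That makes at most $L+5\le K$ writes.

By Lemmas~\ref{lem.rounds} and~\ref{lem.vote}, given any execution up to the first write of round $r$, round $r+2$ is never entered with probability at least $e^{-62H}$. So the expected number of rounds is at most $2e^{62H}$. A round has at most $n(L+2)$ writes. A write is followed by two collects of its writer, and causes at most one extra collect of each other process. It thus accounts for $O(n^2)$ steps, and $T=O(n^3k\,e^{62H})$.
\end{proof}

\section{Consensus with Small Registers}

\subsection{Algorithm}

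We run a random walk on a bounded counter, in the manner of Aspnes \cite{As93}. Each process stores its own contribution modulo $12n+1$. The difficulty is to read the counter. Bounded registers repeat their values, so two equal collects need not show a true state of the memory, and we have no room for one handshake bit per reader.

We let a register carry a {\em tag}, which its owner replaces from time to time. A reader echoes the tag that it saw and then reads again, and the owner avoids echoed tags. This device is familiar from \cite{Mi04,AW15}. Here, however, a reader has room to echo only one of the $n-1$ tags at a time, so the owner may miss the echo. An owner that missed the echo should notice that the reader's register has changed, and can then protect its own recent tags. But noticing a change is the very problem we are solving, with the roles reversed. We break this circle by induction on time.

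Register $R_i$ holds a tag, a count, data and an echo. The data are a triple $(\mathit{input},y,z)$. Initially the tag is 0, the input is blank, and $y=z=0$. Process $P_i$ keeps an initially empty local list for every $j\ne i$. One pass through the loop below is a {\em cycle}, and its first write is its {\em opening write}. Let $a'_j,b'_j$ denote the values of $a_j,b_j$ in the previous cycle. In any cycle but the first,
\begin{itemize}
\item $j$ is {\em steady} if $a'_j$, $b'_j$ and $b_j$ have the same tag;
\item $j$ is {\em quiet} if it is steady and $b'_j=b_j$;
\item the cycle is {\em clean} if every $j\ne i$ is steady and has the same data in $b'_j$ and $b_j$.
\end{itemize}
In the first cycle none of these holds.

\begin{prot}
consensus($v$): \\
\ind tag $:=1$; count $:=0$; $y:=0$; $z:=0$ \\
\ind repeat \\
\ind\ind write $R_i:=$ (tag, count, $(v,y,z)$, none) \\
\ind\ind for every $j\ne i$ in increasing order do \\
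\ind\ind\ind $a_j:=$ read $R_j$ \\
\ind\ind\ind write $R_i:=$ (tag, count, $(v,y,z)$, ($j$, tag of $a_j$)) \\
\ind\ind\ind $b_j:=$ read $R_j$ \\
\ind\ind for every $j\ne i$ that is not quiet do \\
\ind\ind\ind append to list $j$ a record with the own tags of this cycle \\
\ind\ind\ind\ind and the previous one, and the tag echoed in $b_j$ (if they exist) \\
\ind\ind\ind keep only the last $2n+2$ records of list $j$ \\
\ind\ind if the cycle is clean then \\
\ind\ind\ind $x:=$ the sum of $y$ and the $y$-fields of all $b_j$, \\
\ind\ind\ind\ind reduced modulo $12n+1$ into $[-6n,6n]$ \\
\ind\ind\ind if $x\ge5n$ then return 1; if $x\le-5n$ then return 0 \\
\ind\ind\ind if $|x|\ge4n$ then move $:=$ the sign of $x$ \\
\ind\ind\ind else if no $b_j$ shows input $1-v$ then move $:=2v-1$ \\
\ind\ind\ind else move $:=\pm1$ by a fair coin \\
\ind\ind\ind $y:=(y+{}$move$)\bmod(12n+1)$; $z:=(z+1)\bmod4n$ \\
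\ind\ind count $:=($count${}+1)\bmod4n$ \\
\ind\ind if count $=0$ then tag $:=$ the least positive integer \\
\ind\ind\ind that differs from tag and occurs in no list
\end{prot}

At most $3(2n+2)(n-1)+1$ tags are excluded, so no tag exceeds $6n^2$. A register therefore takes $O(n^8)$ values.

\subsection{Proof of Correctness}

\begin{lemma}\label{lem.tags}
If $j$ is steady in a cycle of $P_i$, then the tag in $R_j$ did not change between the reads $b'_j$ and $b_j$. If $j$ is quiet, then $P_j$ did not write between these reads.
\end{lemma}

\begin{proof}
While the tag of a register stays the same, any two writes to it differ in the count or the echo. So the second statement follows from the first. We prove the first for all pairs of processes together, by induction on the time of the later read.

Let $t'<t$ be the times of the reads $b'_j$ and $b_j$, and let $\tau$ be their tag. At time $t'$ register $R_i$ echoes $(j,\tau)$, because $j$ is steady. Suppose that the tag in $R_j$ changed between $t'$ and $t$. Then $P_j$ chose $\tau$ anew before $t$, at the end of a cycle $Z$ that opened after $t'$. In particular $\tau\ne0$. Let $Y$ be the first cycle of $P_j$ whose read $b_i$ comes after $t'$. It is not later than $Z$.

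We claim that at the end of $Y$ the newest record in $P_j$'s list $i$ contains $\tau$. At time $t'$ the latest opening write of $P_j$ belonged to $Y$ or to its predecessor, so one of these two cycles has tag $\tau$. This proves the claim if $i$ is not quiet in $Y$. Suppose that $i$ is quiet in $Y$. The reads $b'_i$ and $b_i$ of $P_j$ enclose $t'$ and precede $t$, and by the induction hypothesis $P_i$ did not write between them. So $b_i$ echoes $\tau$. The newest record was appended in the last cycle in which $i$ was not quiet, and $b_i$ had the same value in that cycle. The claim follows.

Now count the records appended to list $i$ after $Y$, up to and including $Z$. The cycle right after $Y$ appends at most one. A later cycle appends one only if $P_i$ writes between the reads $a'_i$ and $b_i$ of $P_j$, both of which lie between $t'$ and $t$. Process $P_i$ writes exactly $n$ times between $t'$ and $t$, and each write affects at most two cycles of $P_j$ in this way. So at most $2n+1$ records are appended. Then $\tau$ is still listed at the end of $Z$ and cannot be chosen, a contradiction.
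\end{proof}

A move is {\em published} by the next opening write of its process. Let $X$ be the sum of all published moves, as an integer. The {\em basis} of a clean cycle, and of the move chosen in it, is the moment just after its opening write.

\begin{lemma}\label{lem.counter}
Always $|X|\le6n$. In a clean cycle, $x$ and the inputs seen are the value of $X$ and the published inputs at its basis. The protocol is valid, and no two processes return different values.
\end{lemma}

\begin{proof}
Consider a clean cycle. By Lemma~\ref{lem.tags}, $P_j$ made fewer than $4n$ opening writes between the reads $b'_j$ and $b_j$. Its field $z$ is the same in both, so it published no move in between. The basis lies between these reads for every $j$. Hence the cycle sees the data present at its basis, and $x$ is correct provided that $|X|\le6n$ there.

After any moment $s$, each process publishes at most one move whose basis precedes $s$. We call these at most $n$ moves {\em stale} for $s$. We prove $|X|\le6n$ by induction on time. If $X\ge5n$, let $s$ be the last moment at which $X$ rose from $5n-1$ to $5n$. A clean cycle with basis from $s$ on returns instead of moving. So only stale moves have been published since $s$, and $X\le6n$. The negative side is symmetric.

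Suppose that $|X|$ first reaches $5n$ at moment $s$, say with $X=5n$. By induction, from then on $X\ge4n$ and every move that is not stale for $s$ is $+1$. So nobody ever returns 0. If all inputs are $v$, then every move is $2v-1$, which gives validity.
\end{proof}

\begin{lemma}\label{lem.moves}
Against every adversary the expected number of moves is $O(n^2)$.
\end{lemma}

\begin{proof}
Until both input values have been published, all moves have the same sign, so there are $O(n)$ of them. After $|X|$ has reached $5n$, all but $n$ moves have the same sign, so again there are $O(n)$. We divide the period in between into phases.

Let a phase start at moment $s$, by symmetry with $X\ge0$. Among the moves chosen so far with basis from $s$ on, let $S$ be the sum of those chosen by a coin, and let $F$ be the number of the others. The phase ends when $S$ reaches $-n$ or $7n$, or when $|X|$ reaches $5n$. We claim that throughout the phase
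\[
X\ge S+F-2n\ge-3n .
\]
Indeed, as long as $X>-4n$, the $F$ moves are all $+1$, because both inputs are visible. The term $2n$ covers at most $n$ stale moves and at most $n$ unpublished ones. So the claim follows by induction on time.

The sum $S$ is a fair random walk, which the adversary can only delay or cut short. Run to its end, it takes $7n^2$ steps in expectation and reaches $7n$ before $-n$ with probability $\frac18$. By the claim, $S=7n$ implies $X\ge5n$, and always $F\le9n$. Thus, whatever came before, a phase has $O(n^2)$ moves in expectation and is the last one with probability at least $\frac18$.
\end{proof}

\begin{theorem}\label{theo.small}
There is a consensus protocol with one single-writer register of $8\log n+O(1)$ bits per process and $T=O(n^4)$ against the adaptive adversary.
\end{theorem}

\begin{proof}
Only the time remains to be bounded. Take a finite execution with $N$ completed cycles and $\mu$ moves. At most $\mu+n$ cycles are clean. Any other cycle is the first of its process, or else another process changed its tag or data during that cycle or the one before. At most $n+\mu+N/(4n)$ writes change a tag or data, and each of them spoils fewer than $2n$ cycles. Hence
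\[
N\le\mu+2n+2n\Big(n+\mu+\frac N{4n}\Big),
\]
so $N=O(n\mu+n^2)$. A cycle has $O(n)$ steps, and Lemma~\ref{lem.moves} finishes the proof.
\end{proof}

Theorems~\ref{theo.lower} and~\ref{theo.small} together give the following.

\begin{corollary}
With one single-writer multi-reader register per process, $\Theta(\log n)$ bits per register are necessary and sufficient for consensus in polynomial expected time against the adaptive adversary.
\end{corollary}

\section{Remark on Multi-Process Test-and-Set}

For two processes, test-and-set and consensus implement each other at constant cost. For $n$ processes with small single-writer registers they are exponentially far apart. We consider {\em one-shot} test-and-set, in which each process makes at most one call and there is no reset. The calls must be linearizable \cite{HW90} so that the first returns 0 and all others return 1.

The protocol uses the four values of \cite{TV}, with their neutral value `choose' written before each coin flip. The entry test is in the spirit of \cite{AGTV}, and a strongly biased coin behind a neutral value is also used in \cite{AGV15}. All registers are initially `rst'. The coin shows heads with probability $\beta$, a power of two with $\frac1{8n}<\beta\le\frac1{4n}$.

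\begin{prot}
test\_and\_set: \\
\ind collect; if some value is not rst then return 1 \\
\ind repeat \\
\ind\ind write $R_i:=$ choose; flip the coin \\
\ind\ind if heads then \\
\ind\ind\ind write $R_i:=$ me; collect; if no value is me then return 0 \\
\ind\ind else \\
\ind\ind\ind write $R_i:=$ he; collect; if some value is me or choose then return 1
\end{prot}

\begin{theorem}\label{theo.tas}
This protocol implements one-shot test-and-set for $n$ processes from $n$ single-writer multi-reader 4-valued registers, with $T=O(n^2)$ against the adaptive adversary.
\end{theorem}

\begin{proof}
A process that returns 0 keeps `me' forever. Of two such processes, the later writer would have seen the other, so there is at most one.

Consider a finite execution. If nobody has written, then nobody has returned. Otherwise let $t$ be the time of the first write. No call returns before $t$, and by the entry test every writer began its call before $t$. Not all writers have returned 1, for then the one that wrote last would have seen only `he' and `rst'. Choose the process that returned 0 if there is one, and otherwise a writer whose call is pending. Place its call at $t$ with result 0, and place every other completed call at its last step. This is a linearization.

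For the time bound, list the flips in the order in which they occur. Recall that a flip belongs to the step that writes `choose'. Suppose that $n$ consecutive flips are tails, and that the latest flip of process $q$ before them was heads. Then $q$ makes one of these $n$ flips. For otherwise its register holds `choose' or `me' throughout, while some other process flips twice. Between its two flips that process would read the register of $q$ and return 1.

It follows that the list never contains $n$ tails, then one heads, then $n$ tails. After the first $n$ tails, no process has heads as its latest flip. Let $p$ flip the heads. During the next $n$ tails no other register holds `me', so $p$ does not flip again. This contradicts the previous paragraph.

The flips can be taken in order from one sequence of independent coins. Cut that sequence into blocks of length $3n$. With probability $n\beta(1-\beta)^{3n-1}\ge\frac1{32}$ a block has exactly one heads, lying in its middle third. The execution cannot get through such a block. So the expected number of flips is at most $96n$. Each flip accounts for $n+1$ accesses, and the entry tests take fewer than $n^2$ in all.
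\end{proof}

By Theorem~\ref{theo.lower} with $c=1$ and $M=4$, a consensus protocol on the same $n$ registers has
\[
T\ge\tfrac14(\cos20^\circ)^{-(n-2)}-1\ge\tfrac14(1.064)^{n-2}-1 .
\]
Tromp and Vit\'anyi \cite{TV} argued that test-and-set should be built directly, because constructions that pass through consensus need far more hardware. For one-shot test-and-set on single-writer registers in polynomial time, a gap is unavoidable: two bits per process suffice for test-and-set, while $n$-process consensus needs $\Theta(\log n)$. We do not know whether consensus for all $n$ is possible at all with single-writer registers of constant size, nor whether the exponent $n/M^2$ can be improved.

\begin{thebibliography}{99}

\bibitem{Ab88} K. Abrahamson, On achieving consensus using a shared memory, {\em Proc. 7th ACM Symp. Principles of Distributed Computing}, 1988, 291--302.

\bibitem{AADGMS} Y. Afek, H. Attiya, D. Dolev, E. Gafni, M. Merritt, N. Shavit, Atomic snapshots of shared memory, {\em J. ACM}, 40:4(1993), 873--890.

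\bibitem{AGTV} Y. Afek, E. Gafni, J. Tromp, P.M.B. Vit\'anyi, Wait-free test-and-set, {\em Proc. 6th Workshop on Distributed Algorithms}, 1992, 85--94.

\bibitem{AW15} Z. Aghazadeh, P. Woelfel, On the time and space complexity of ABA prevention and detection, {\em Proc. ACM Symp. Principles of Distributed Computing}, 2015.

\bibitem{AE26} D. Alistarh, F. Ellen, An obstruction-free implementation of test-and-set from registers with constant solo step complexity, arXiv:2612.04240, 2026.

\bibitem{AGV15} D. Alistarh, R. Gelashvili, A. Vladu, How to elect a leader faster than a tournament, {\em Proc. ACM Symp. Principles of Distributed Computing}, 2015.

\bibitem{As93} J. Aspnes, Time- and space-efficient randomized consensus, {\em J. Algorithms}, 14:3(1993), 414--431.

\bibitem{As98} J. Aspnes, Lower bounds for distributed coin-flipping and randomized consensus, {\em J. ACM}, 45:3(1998), 415--450.

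\bibitem{AAC08} J. Aspnes, H. Attiya, K. Censor, Randomized consensus in expected $O(n\log n)$ individual work, {\em Proc. 27th ACM Symp. Principles of Distributed Computing}, 2008.

\bibitem{AC09} J. Aspnes, K. Censor, Approximate shared-memory counting despite a strong adversary, {\em Proc. 20th ACM-SIAM Symp. Discrete Algorithms}, 2009.

\bibitem{AH90} J. Aspnes, M. Herlihy, Fast randomized consensus using shared memory, {\em J. Algorithms}, 11:3(1990), 441--461.

\bibitem{AW96} J. Aspnes, O. Waarts, Randomized consensus in expected $O(n\log^2n)$ operations per processor, {\em SIAM J. Comput.}, 25:5(1996), 1024--1044.

\bibitem{AC08} H. Attiya, K. Censor, Tight bounds for asynchronous randomized consensus, {\em J. ACM}, 55:5(2008).

\bibitem{ADS89} H. Attiya, D. Dolev, N. Shavit, Bounded polynomial randomized consensus, {\em Proc. 8th ACM Symp. Principles of Distributed Computing}, 1989, 281--293.

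\bibitem{BB98} Z. Bar-Joseph, M. Ben-Or, A tight lower bound for randomized synchronous consensus, {\em Proc. 17th ACM Symp. Principles of Distributed Computing}, 1998.

\bibitem{CI93} R. Cleve, R. Impagliazzo, Martingales, collective coin flipping and discrete control processes, Manuscript, 1993.

\bibitem{DFFRT} C. Delporte, H. Fauconnier, P. Fraigniaud, S. Rajsbaum, C. Travers, The computational power of distributed shared-memory models with bounded-size registers, arXiv:2309.13977, 2023.

\bibitem{EGZ18} F. Ellen, R. Gelashvili, L. Zhu, Revisionist simulations: A new approach to proving space lower bounds, {\em Proc. ACM Symp. Principles of Distributed Computing}, 2018, 61--70.

\bibitem{FLP} M.J. Fischer, N.A. Lynch, M.S. Paterson, Impossibility of distributed consensus with one faulty process, {\em J. ACM}, 32:2(1985), 374--382.

\bibitem{Ga98} E. Gafni, Round-by-round fault detectors: Unifying synchrony and asynchrony, {\em Proc. 17th ACM Symp. Principles of Distributed Computing}, 1998.

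\bibitem{GHHW} G. Giakkoupis, M. Helmi, L. Higham, P. Woelfel, Deterministic and fast randomized test-and-set in optimal space, arXiv:1608.06033, 2016.

\bibitem{He91} M. Herlihy, Wait-free synchronization, {\em ACM Trans. Program. Lang. Syst.}, 13:1(1991), 124--149.

\bibitem{HW90} M. Herlihy, J. Wing, Linearizability: A correctness condition for concurrent objects, {\em ACM Trans. Program. Lang. Syst.}, 12:3(1990), 463--492.

\bibitem{KMM19} H.A. Khorasgani, H.K. Maji, T. Mukherjee, Estimating gaps in martingales and applications to coin-tossing: Constructions and hardness, arXiv:1907.01694, 2019.

\bibitem{Le11} A. Lewko, The contest between simplicity and efficiency in asynchronous Byzantine agreement, arXiv:1106.5170, 2011.

\bibitem{LL13} A. Lewko, M. Lewko, On the complexity of asynchronous agreement against powerful adversaries, arXiv:1301.3223, 2013.

\bibitem{LAA} M. Loui, H.H. Abu-Amara, Memory requirements for agreement among unreliable asynchronous processes, {\em Advances in Computing Research}, 4(1987), 163--183.

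\bibitem{Mi04} M.M. Michael, Hazard pointers: Safe memory reclamation for lock-free objects, {\em IEEE Trans. Parallel Distrib. Syst.}, 15:6(2004), 491--504.

\bibitem{Ru00} E. Ruppert, Determining consensus numbers, {\em SIAM J. Comput.}, 30:4(2000), 1156--1168.

\bibitem{TV} J. Tromp, P. Vit\'anyi, Randomized two-process wait-free test-and-set, {\em Distributed Computing}, 15:3(2002), 127--135. Also arXiv:cs/0106056.

\bibitem{Zh16} L. Zhu, A tight space bound for consensus, {\em Proc. 48th ACM Symp. Theory of Computing}, 2016, 345--350.

\end{thebibliography}
\end{document}
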